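# The Sample Complexity of Network Recovery in Low Rank plus Sparse Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector autoregressions (VAR) with a *low rank plus sparse* transition matrix are used to find Granger causal links that remain after latent effects are accounted for. Existing guarantees deteriorate as the series become persistent, and it has not been clear whether they must. We determine the minimax error for the individual links, up to logarithmic factors. Consider $p$ series with relaxation time $\tau$, at most polynomial transient growth and an unknown error covariance, observed at $N\gtrsim p$ time points. Apart from the usual radius of nonidentifiability, the error is $N^{-1/2}+p/N$ as long as $N\lesssim p\tau$, and it then falls abruptly to $N^{-1/2}$. Accordingly, finding the links of strength $\beta$ takes about $\beta^{-2}+p\min(\beta^{-1},\tau)$ observations. Closed-form estimators attain these rates. The lower bound holds for every estimator, even when the low rank component has rank $O(\log p)$ and spectral norm at most $1/p$. The term $p/N$ disappears if that component is absent, if the error covariance is known, or if the process mixes fast enough.

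## 1. Introduction

Many studies of large panels of time series end in statements about particular pairs: that one bank transmits volatility to another, or that one brain region drives a second. The series are usually persistent and subject to latent effects. How strong must a link be before such a statement can be supported by the data?

Formally, let the $p$-dimensional series $X^t$ follow

$$X^t=B'X^{t-1}+\epsilon^t,\qquad \epsilon^t\overset{i.i.d.}{\sim}N(0,\Sigma),\qquad t=1,\dots,N. \tag{1}$$

Basu, Li and Michailidis [5] proposed the model $B=L+S$, where a low rank matrix $L$ absorbs latent effects and a sparse matrix $S$ is the Granger causal network. Building on [3], they assumed $\|L\|_{\max}\le\alpha/p$ and bounded the Frobenius error of a convex estimator, with the aim of working at $N\ll p^2$. Both their sample size requirement and their bound grow with the peak of the spectral density. If $B$ has an eigenvalue of modulus $1-1/\tau$, they need $N\gtrsim p\tau^4$. Guarantees for individual links in sparse or latent-factor models [11, 12, 15] likewise depend on stability constants.

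Nevertheless, persistence need not be harmful. For systems of polynomial growth, least squares has spectral norm error $\sqrt{p/N}$ up to logarithms, with no mixing assumption [20, 21]. This suggests that dependence on $\tau$ is an artifact of the analysis. For a single coefficient, however, one hopes for $N^{-1/2}$, as in regression with an exogenous design.

On the other hand, the bias of least squares in an autoregression grows with the dimension [2], a relative of the incidental parameter bias in dynamic panels [18]. Mikusheva and Sølvsten [16] showed that it can have order $p/N$ in time series regressions, and corrected it when feedback lasts a limited number of periods. For arbitrary adaptive designs, one coefficient can be as hard to estimate as all of them [14]. These results do not say what is possible in a VAR, whose feedback is linear and time invariant but can last a long time.

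In this paper we answer that question (Proposition 4). A correction to the parametric rate of order $p/N$, up to logarithms, is always sufficient. It cannot be avoided by any estimator when $N\lesssim p\tau$, and it can be removed entirely when $N\gtrsim p\tau$. Hence the parametric rate requires about $p\min(p,\tau)$ observations. For very persistent series this is $p^2$, the sample size that the structured model was meant to avoid.

The main new ingredient is the lower bound. We construct two small VARs whose spectra nearly agree outside a narrow band of frequencies. One has a Granger link and slightly correlated errors, and the other has neither. A tiny low rank coupling to the remaining series then conceals that band. The upper bounds adapt known tools: Besag's coding method [6], a self-normalized inequality [1], and the predictable weights of Deshpande et al. [10, 11].

***Notation:*** We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_0$ for the spectral norm, the Frobenius norm, the largest absolute entry and the number of nonzero entries. The Euclidean norm is $\|\cdot\|$, the smallest eigenvalue is $\Lambda_{\min}$, and $\preceq$ is the semidefinite order. A constant $b\ge60$ is fixed throughout. We assume that $p$ is sufficiently large and that $1\le N,\tau\le p^b$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $b$.

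## 2. Model Formulation and Estimation Procedure

For $1\le\alpha\le p$, let $\mathcal P(r,s,\alpha,\tau)$ be the set of triples $(L,S,\Sigma)$ such that, with $B=L+S$,

$$\operatorname{rank}(L)\le r,\qquad \|L\|_{\max}\le\alpha/p,\qquad \|S\|_0\le s, \tag{2}$$

$$\|B\|_2\le2,\qquad \tfrac12I\preceq\Sigma\preceq2I, \tag{3}$$

$$\|B^t\|_2\le p^b e^{-t/\tau}\quad\text{for all }t\ge0. \tag{4}$$

Condition (2) is the model of [5]. We observe $X^0,\dots,X^N$ from the stationary solution of (1), unless stated otherwise.

*Stability.* Condition (4) says that shocks decay on the time scale $\tau$, after at most polynomial amplification. The stationary covariance $\Gamma$ therefore satisfies $\frac12I\preceq\Gamma\preceq4p^{3b}I$. In particular,

$$\mathbb E\|X^t\|^2\le p^{4b},\qquad 0\le t\le N. \tag{5}$$

A lower bound on the design needs no stability at all.

**Lemma 2.1.** *Assume (3), and let $X^0$ have any law independent of the errors. Let $U$ be an $n\times q$ matrix whose entries are distinct variables among $\{X^t_j:1\le t\le N\}$, chosen in advance. If $n\ge8q$, then $\Lambda_{\min}(U'U)\ge n/200$ with probability at least $1-e^{-n/32}$.*

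*Proof.* Given $X^0$, the path is Gaussian with a precision matrix of norm at most $\|\Sigma^{-1}\|_2(1+\|B\|_2)^2\le18$. Hence $U$ has the law of $U_0+G/\sqrt{18}$, where $G$ has independent standard normal entries and is independent of $U_0$. Project onto an $(n-q)$-dimensional subspace orthogonal to the columns of $U_0$. The projection of $G$ has smallest singular value at least $\sqrt{n-q}-\sqrt q-x$ with probability at least $1-e^{-x^2/2}$ [9]. Take $x=\sqrt n/4$. ∎

### 2.1 Estimation Procedure

Write (1) as $\mathcal Y=\mathcal XB+E$, where the rows of $\mathcal Y$, $\mathcal X$ and $E$ are $(X^t)'$, $(X^{t-1})'$ and $(\epsilon^t)'$. We use two estimators of $B$. Since $\|L\|_{\max}\le\alpha/p$, each also estimates $S$.

*Two-sided regression.* Discarding one observation if necessary, let $N$ be even. Over the odd times $t$, regress $X^t$ on both $X^{t-1}$ and $X^{t+1}$ by least squares. Let $\hat\Theta$ be the $p\times p$ coefficient block of $(X^{t-1})'$, and let $W$ be the residual sum of squares matrix. With $\Pi$ the projection onto the column space of $\mathcal X$, set

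$$\hat M=(N/2-3p+1)W^{-1},\qquad \hat H=\hat\Theta\hat M,\qquad \hat\Sigma=\frac{\mathcal Y'(I-\Pi)\mathcal Y}{N},\qquad \hat B=\hat H\hat\Sigma. \tag{6}$$

The matrix $\hat H$ estimates $H=B\Sigma^{-1}$.

*Predictable weights.* Let $K=\lceil2b\log_2p\rceil$. Split the rows into consecutive blocks $(\mathcal X_l,\mathcal Y_l,E_l)$, $l=0,\dots,K$, in increasing order of time, with lengths

$$n_l=\Big\lfloor \frac{N}{2(K+1)}+\frac{N}{2^{l+2}}\Big\rfloor .$$

Put $G_l=\mathcal X_l'\mathcal X_l/n_l$, $R_0=I$ and $R_l=R_{l-1}(I-G_0^{-1}G_l)$, and set

$$\tilde B=\sum_{l=1}^K\frac1{n_l}R_{l-1}G_0^{-1}\mathcal X_l'\mathcal Y_l. \tag{7}$$

## 3. Theoretical Properties

We first give upper bounds, then a lower bound, and finally combine them. The first result does not use (4), so it also covers unit roots of any fixed order.

**Proposition 1.** *Assume (3) and (5), and let $X^0$ have any law independent of the errors. Each statement below holds with probability at least $1-C/p$.*

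*(a) If $N\ge Cp$, then*
$$\|\hat B-B\|_{\max}\lesssim\sqrt{\frac{\log p}N}+\frac{p\log p}N .$$

*(b) If $N\ge Cp$, then $\|\hat H\Sigma-B\|_{\max}\lesssim\sqrt{\log p/N}$ and $\|\hat H\Sigma-B\|_2\lesssim\sqrt{p/N}$.*

*(c) If $B$ has at most $k$ nonzero entries per column and $N\ge Ck\log p$, then least squares over such matrices has entrywise error $\lesssim\sqrt{k\log p/N}$.*

Part (c) is a standard best subset argument, included for comparison. For long samples, the second term in (a) can be removed without knowing $\Sigma$.

**Proposition 2.** *Assume (3) and (4). If $N\ge Cp\tau\log^2p$, then with probability at least $1-C/p$,*
$$\|\tilde B-B\|_{\max}\lesssim\sqrt{\log p/N},\qquad \|\tilde B-B\|_2\lesssim\sqrt{p/N}.$$

Propositions 1 and 2 are proved in Appendix B, using the deviation bounds of Appendix A.

*Remark.* Let $\check B$ be either $\tilde B$ or $\hat H\Sigma$, and let $x$ be the resulting bound on $\|\check B-S\|_{\max}$. Let $\hat S$ be $\check B$ hard-thresholded at $2x$, and let $\hat L$ be the best rank $r$ approximation of $\check B-\hat S$. Then $\|\hat S-S\|_F^2\le9sx^2$. The optimality of $\hat L$ gives $\|\hat L-L\|_F\le2\sqrt{2r}\|\check B-B\|_2+2\|\hat S-S\|_F$. Consequently,

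$$\|\hat L-L\|_F^2+\|\hat S-S\|_F^2\lesssim\frac{rp+s\log p}N+\frac{s\alpha^2}{p^2}.$$

This is the bound of [5] without its dependence factor. It holds for $N\gtrsim p\tau\log^2p$, and already for $N\gtrsim p$ if $\Sigma$ is known.

Next, we show that in shorter samples a link of size nearly $p/N$ cannot be detected.

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. Let $m$ be an integer with $100\le m\le6\log_2p$, let $N\ge p$, and suppose that*

$$\delta:=\frac{c_0\,p^{1-24/m}}{mN}\ \ge\ \max\Big(\frac1p,\frac{8m}\tau\Big).$$

*Then there are priors $\pi_0,\pi_1$ on $\mathcal P(m,3p,1,\tau)$ such that:*

1. *$S$ is nonrandom under each prior, with at most $2m$ nonzero entries per row and column;*
2. *$S_{12}=0$ under $\pi_0$, whereas $|S_{12}|\ge\delta/12$ under $\pi_1$;*
3. *under both priors, $L_{12}=0$, $\|L\|_2\le1/p$ and $\|\Sigma-I\|_2\lesssim p/N$;*
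4. *the total variation distance between the two marginal laws of $(X^0,\dots,X^N)$ tends to zero as $p\to\infty$, uniformly in $m,N,\tau$.*

To state the main result, let $\mathcal R_N$ be the infimum of the numbers $x$ for which some estimator satisfies $\mathbb P(\|\hat S-S\|_{\max}>x)\le1/4$ throughout $\mathcal P(r,s,\alpha,\tau)$.

We say that a procedure *recovers the network at resolution $\beta$* if it selects every pair with $|S_{ij}|\ge\beta$ and no pair with $S_{ij}=0$. Let $N^*(\beta)$ be the least $N$ for which some procedure does so with probability at least $3/4$ throughout the class.

**Proposition 4.** *Let $r\ge6\log_2p$ and $s\ge3p$.*

*(a) If $Cp\le N\le cp\tau/\log^2p$, then*
$$\frac\alpha p+\sqrt{\frac{\log p}N}+\frac p{N\log p}\ \lesssim\ \mathcal R_N\ \lesssim\ \frac\alpha p+\sqrt{\frac{\log p}N}+\frac{p\log p}N .$$

*(b) If $N\ge Cp\tau\log^2p$, then*
$$\mathcal R_N\asymp\frac\alpha p+\sqrt{\frac{\log p}N}.$$

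*(c) If $\beta\ge4\alpha/p$ and $\min(\beta^{-1},\tau)\ge C\log^2p$, then*
$$\frac1{\beta^2}+\frac{p\min(\beta^{-1},\tau)}{\log^2p}\ \lesssim\ N^*(\beta)\ \lesssim\ \Big(\frac1{\beta^2}+p\min(\beta^{-1},\tau)\Big)\log^2p .$$

Appendix C contains the proofs of Propositions 3 and 4.

*Remark.* The error has three terms. The first is the radius of nonidentifiability of [3, 5], and the second is the parametric rate. The third is a further confounding of $L$ and $S$, caused by the dynamics. It does not fade gradually. For $\alpha=1$ and $\tau=p^\gamma$ with $0<\gamma<1$, the error drops from about $1/\tau$ to about $(p\tau)^{-1/2}$ while $N$ changes by only a polylogarithmic factor around $p\tau$.

*Remark.* The latent component can raise the sample complexity from polylogarithmic to linear in $p$. Take $\beta^{-1}=\tau=\log^3p$ and networks of degree $O(\log p)$. If $L=0$, polylogarithmically many observations suffice, by Proposition 1(c). If $L$ may have spectral norm $1/p$, more than $p$ are necessary. Bounded rank already has much of this effect, since Proposition 3 with fixed $m$ gives an error of order $p^{1-24/m}/N$.

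*Remark.* The upper bounds do not use (2), and $B_{12}=S_{12}$ in Proposition 3. Hence parts (a) and (b), without the term $\alpha/p$, also give the minimax entrywise error for an unstructured VAR satisfying (3) and (4). In that model, no bias correction can attain the parametric rate uniformly when $p\ll N\ll p\min(p,\tau)$, up to logarithms.

## 4. Discussion

The loss in Proposition 4 needs persistence, a latent component and an unknown error covariance together. The two-sided regression shows where it enters. The product $B\Sigma^{-1}$ is estimable at the parametric rate whatever the dynamics, and the difficulty lies in separating its two factors. In other words, a lagged link of size about $p/N$ can be exchanged for a contemporaneous correlation of similar size. If $\Sigma$ is known to be diagonal, then $B\Sigma^{-1}$ has the same zeros as $B$, and this ambiguity does not affect which entries of $B$ vanish.

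Three questions remain. First, the bounds in Proposition 4(a) differ by a factor $\log^2p$. Second, our construction uses the polynomial amplification allowed by (4), with an exponent that we have not optimized. We do not know the rate when the powers of $B$ are bounded by a constant. Third, the latent effects in the construction act on only $2m$ series. This is allowed by (2), but would be excluded by an assumption that all factors are pervasive.

## Appendix A. Deviation Bounds

We use standard Gaussian and chi-square tail bounds, and the Hanson–Wright inequality. We also use the fact that a spectral norm is at most twice the corresponding maximum over $1/4$-nets of the unit sphere, which have at most $9^p$ points [22].

**Lemma A.1.** *Assume (3) and $N\ge Cp$. For fixed unit vectors $u,v$ and $1\le x\le cN$,*
$$\mathbb P\Big(|u'(\hat H-H)v|>C\sqrt{x/N}\Big)\le Ce^{-x}.$$

*Proof.* Put $M=\Sigma^{-1}+B\Sigma^{-1}B'$, so that $\frac12I\preceq M\preceq10I$. Condition on the states at even times. By the Markov property, the states at odd times are then independent. Completing the square in the two transition densities that contain $X^t$ gives

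$$X^t\mid\text{even times}\ \sim\ N\big(M^{-1}(H'X^{t-1}+HX^{t+1}),\,M^{-1}\big).$$

Thus the two-sided regression is a Gaussian linear model with a *fixed* design $\mathcal D$ of size $N/2\times2p$. Its first coefficient block is $\Theta=HM^{-1}$, and $\|\Theta\|_2\le8$.

By classical theory [17], conditionally on $\mathcal D$, the estimate $\hat\Theta$ is unbiased and Gaussian. The matrix $W$ is independent of it and is Wishart, with scale $M^{-1}$ and $N/2-2p$ degrees of freedom. Moreover, for fixed $a\ne0$,

$$\frac{a'Ma}{a'W^{-1}a}\sim\chi^2_{N/2-3p+1}. \tag{8}$$

The rows of $\mathcal D$ with $t\equiv3\pmod4$ contain distinct variables, so Lemma 2.1 gives $\mathcal D'\mathcal D\succeq cNI$. The singular value bound used in that lemma also gives $\|\hat M\|_2\le C$. Both statements fail with probability at most $Ce^{-cN}$. Now write

$$u'(\hat H-H)v=u'\Theta(\hat M-M)v+u'(\hat\Theta-\Theta)\hat Mv .$$

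For the first term, use polarization and apply (8) with $a=\Theta'u\pm v$. This bounds it by $C\sqrt{x/N}$, outside an event of probability $Ce^{-x}$. Given $\mathcal D$ and $W$, the second term is centered Gaussian with variance at most $\|(\mathcal D'\mathcal D)^{-1}\|_2\,v'\hat MM^{-1}\hat Mv\le C/N$. ∎

For $\mathcal I\subset\{1,\dots,p\}$, let $\mathcal X_{\mathcal I}$ consist of the corresponding columns of $\mathcal X$, and let $\Pi_{\mathcal I}$ be the projection onto their span. Let $\mathcal E$ be the event that $\operatorname{tr}(\mathcal X'\mathcal X)\le Np^{4b+1}$. By (5) and Markov's inequality, $\mathbb P(\mathcal E^c)\le1/p$.

**Lemma A.2.** *Assume (3) and $N\ge C|\mathcal I|$. For a fixed unit vector $v$ and $1\le x\le cN$,*
$$\mathbb P\Big(\mathcal E\cap\big\{\|\Pi_{\mathcal I}Ev\|^2>C(|\mathcal I|\log p+x)\big\}\Big)\le2e^{-x}.$$

*Proof.* Put $G=\mathcal X_{\mathcal I}'\mathcal X_{\mathcal I}$. The regressors are predictable, and $v'\epsilon^t$ is conditionally Gaussian with variance at most $2$. Theorem 1 of [1] therefore states that, with probability at least $1-e^{-x}$,

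$$v'E'\mathcal X_{\mathcal I}(NI+G)^{-1}\mathcal X_{\mathcal I}'Ev\le2\log\det(I+G/N)+4x .$$

On $\mathcal E$ the log determinant is at most $C|\mathcal I|\log p$. By Lemma 2.1, $G\succeq cNI$ with probability at least $1-e^{-x}$, and then $G^{-1}\preceq C(NI+G)^{-1}$. ∎

## Appendix B. Estimation Error Bounds

*Proof of Proposition 1.* For (b), write $\hat H\Sigma-B=(\hat H-H)\Sigma$. Apply Lemma A.1 with $x=3\log p$ to the $p^2$ pairs $(e_i,\Sigma e_j/\|\Sigma e_j\|)$, and with $x=6p$ to all pairs of net points. The latter also gives $\|\hat H-H\|_2\lesssim\sqrt{p/N}$.

For (a), note that $\hat\Sigma=E'E/N-E'\Pi E/N$. Hence

$$\hat B-B=(\hat H-H)\Sigma+H\Big(\frac{E'E}N-\Sigma\Big)+(\hat H-H)(\hat\Sigma-\Sigma)-H\frac{E'\Pi E}N. \tag{9}$$

The entries of the first two terms are $O(\sqrt{\log p/N})$, by part (b) and Bernstein's inequality. Lemma A.2, applied on a net with $x=3p$, gives $\|E'\Pi E\|_2\lesssim p\log p$. Also $\|E'E/N-\Sigma\|_2\lesssim\sqrt{p/N}$. The last two terms of (9) therefore have spectral norm $O(p\log p/N)$, which proves (a).

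For (c), apply Lemmas 2.1 and A.2 to every set $\mathcal I$ of size $\min(2k,p)$ and every $v=e_j$, with $x=(2k+2)\log p$. The error $\Delta_j$ in column $j$ is supported on such a set. The least squares inequality gives $\|\mathcal X\Delta_j\|\le2\|\Pi_{\mathcal I}Ee_j\|$. Hence $cN\|\Delta_j\|^2\le Ck\log p$. ∎

*Proof of Proposition 2.* The lag $t$ autocovariance of $\Gamma^{-1/2}X^t$ is $\Gamma^{-1/2}(B')^t\Gamma^{1/2}$. Its norm is at most $\min(1,p^{3b}e^{-t/\tau})$. So for a unit vector $v$, the covariance matrix of any stretch of the scalar series $v'\Gamma^{-1/2}X^t$ has unit diagonal and spectral norm at most $h=C\tau\log p$. The Hanson–Wright inequality and a net give

$$\mathbb P\big(\|\Gamma^{-1/2}G_l\Gamma^{-1/2}-I\|_2>1/10\big)\le2\cdot9^pe^{-cn_l/h}.$$

Since $n_l\ge N/(4K+4)\ge Cph$, with probability at least $1-1/p$ none of these events occurs. In that case $\|G_0^{-1}\|_2\le3$ and $\|I-G_0^{-1/2}G_lG_0^{-1/2}\|_2\le1/4$ for all $l$. Consequently,

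$$\|G_0^{1/2}R_lG_0^{-1/2}\|_2\le4^{-l}. \tag{10}$$

Because $R_{l-1}G_0^{-1}G_l=R_{l-1}-R_l$, substituting the model in (7) gives

$$\tilde B-B=-R_KB+\sum_{l=1}^K\frac1{n_l}R_{l-1}G_0^{-1}\mathcal X_l'E_l .$$

By (10) and the choice of $K$, the first term has norm at most $N^{-1/2}$.

The matrix $R_{l-1}G_0^{-1}$ is determined before block $l$ begins. So for fixed unit vectors $u,v$, the bilinear form of the sum is a sum of Gaussian innovations with predictable coefficients. On the event above, its total conditional variance is at most

$$2\sum_{l=1}^K\frac{u'R_{l-1}G_0^{-1}G_lG_0^{-1}R_{l-1}'u}{n_l}\le C\sum_{l\ge1}\frac{16^{-l}\,2^{l}}N\le\frac CN .$$

By the exponential supermartingale inequality, the probability that this event holds and the form exceeds $C\sqrt{x/N}$ in absolute value is at most $2e^{-x}$. Take $x=3\log p$ for the entries and $x=6p$ for the nets. ∎

## Appendix C. Lower Bounds

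*Proof of Proposition 3.* Put

$$g=p^{12/m}\ge4,\qquad \rho=1-\delta,\qquad n=\lfloor p/m\rfloor-2,\qquad \eta=\delta^2p^{-6},\qquad \lambda=p^{-4}.$$

Then $g^2\delta=c_0p/(mN)$ is small, and $\delta\ge1/p$ implies $N\le p^2$.

In this proof a VAR is written $y^t=Ay^{t-1}+\text{error}$, so that $A$ plays the role of $B'$. If its error covariance is $\Sigma$, we take its spectral density to be

$$f=(I-Az)^{-1}\Sigma(I-A'/z)^{-1},\qquad z=e^{i\theta}.$$

Averages over $\theta\in[-\pi,\pi]$ are denoted by $\langle\cdot\rangle$.

**Step 1: Two chains.** Let $J$ be the $m\times m$ shift matrix, with $Je_j=e_{j+1}$ and $Je_m=0$. Set

$$A_0=\rho I+g\delta J,\qquad F=\rho I+g^2\delta J,$$

and give both chains error covariance $\Sigma_0=I$. Let $f_0$ be the spectral density of the first chain. Let $\varphi$ and $\psi$ be the spectral densities of the last coordinates of the two chains. The function $w(\theta)=|1-\rho z|/\delta$ satisfies

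$$\max\big(1,|\theta|/(3\delta)\big)\le w\le\sqrt{1+\theta^2/\delta^2}. \tag{11}$$

From the expansion

$$(I-A_0z)^{-1}=\sum_{j=0}^{m-1}\frac{(g\delta z)^j}{(1-\rho z)^{j+1}}J^j \tag{12}$$

and its analogue for $F$, we obtain

$$\varphi=\delta^{-2}\sum_{j=0}^{m-1}g^{2j}w^{-2j-2},\qquad \psi=\delta^{-2}\sum_{j=0}^{m-1}g^{4j}w^{-2j-2}.$$

The Cauchy–Schwarz inequality and $w\ge1$ now give

$$\|f_0\|_2\le m\varphi,\qquad \varphi^2\le m\delta^{-2}\psi. \tag{13}$$

**Step 2: A competing VAR.** We use the classical link between spectral factorization and the Riccati equation [4]. Since $A_0$ is stable, the equation

$$P=\eta e_me_m'+A_0'P(I+P)^{-1}A_0$$

has a solution $P\succeq0$ for which $A_1=(I+P)^{-1}A_0$ is stable. This is the stabilizing solution for the linear quadratic regulator whose input matrix and input cost are both $I$.

Let $f_1$ be the spectral density of the VAR with transition matrix $A_1$ and error covariance $\Sigma_1=(I+P)^{-1}$. Expanding and using the Riccati equation,

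$$f_1^{-1}=I+P-A_0z-A_0'/z+A_0'(I+P)^{-1}A_0=f_0^{-1}+\eta e_me_m'. \tag{14}$$

In particular $f_1\succeq I/5$. By the Sherman–Morrison formula and (13),

$$0\preceq f_0-f_1=\frac{\eta f_0e_me_m'f_0}{1+\eta\varphi}\preceq\eta\varphi f_0\preceq m^2p^{-6}\psi I. \tag{15}$$

**Step 3: The transition matrices differ.** For a stable matrix $A$, Jensen's formula gives $\langle\log|\det(I-Az)|\rangle=0$. Taking log determinants in (14) and averaging therefore yields

$$\kappa:=\log\det(I+P)=\langle\log(1+\eta\varphi)\rangle .$$

For $|\theta|\le\delta$ we have $w^2\le2$, so $\eta\varphi\ge p^{-6}g^{2m-2}2^{-m}\ge p^{11}$. Hence $\kappa\ge3\delta\log p\ge m\delta/3$.

For an upper bound, the set $\{w\le2g\}$ has length at most $12g\delta$ by (11), and $\eta\varphi\le p^{24}$ there. Elsewhere $\eta\varphi\le2w^{-2}$, and $\langle w^{-2}\rangle=\delta^2/(1-\rho^2)\le\delta$. Thus

$$\kappa\lesssim g\delta\log p=c_0\frac pN\cdot\frac{\log g}{12g}\le c_0\frac pN .$$

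For small $c_0$ it follows that $\|P\|_2\le e^\kappa-1\le p/(2N)\le1/2$.

Now $A_0-A_1=QA_0$ with $Q=P(I+P)^{-1}\succeq0$, and $\operatorname{tr}Q\ge\frac23\operatorname{tr}P\ge\frac23\kappa$. So

$$\operatorname{tr}(A_0-A_1)\ge(\rho-g\delta)\operatorname{tr}Q\ge\kappa/2 .$$

Consequently there is an index $j_0$ with

$$(A_0-A_1)_{j_0j_0}\ge\delta/6. \tag{16}$$

**Step 4: Relaxation times.** For $\gamma\in\{g,g^2\}$, conjugation by $\operatorname{diag}((2\gamma)^j)_{j\le m}$ turns $\rho I+\gamma\delta J$ into $\rho I+\delta J/2$. Since $(2g^2)^m\le p^{30}$,

$$\|A_0^t\|_2,\ \|F^t\|_2\le p^{30}e^{-\delta t/2}. \tag{17}$$

To treat $A_1$, we continue the formula for $f_1$ in (15) to the annulus $1\le|z|\le e^u$, where $u=\delta/(8m)$. There

$$\varphi(z)=\sum_{j=0}^{m-1}\frac{(g\delta)^{2j}}{\big[(1-\rho z)(1-\rho/z)\big]^{j+1}} .$$

Each of $1-\rho z$ and $1-\rho/z$ differs from its value at $z/|z|$ by a relative error of at most $1/(7m)$. Those two values are complex conjugates. So every term of $\varphi(z)$ has argument at most $2m\arcsin(1/(7m))<\pi/2$ in absolute value, and $|1+\eta\varphi(z)|\ge1$.

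By (12), both factors of $f_0(z)$ have norm at most $2mg^m/\delta\le p^{14}$. Therefore $f_1$ is analytic on the annulus, with norm at most $2p^{50}$. Its coefficient of $z^t$ is $A_1^t\Gamma_1$, where $\Gamma_1\succeq\Sigma_1\succeq\frac23I$ is the stationary covariance. Cauchy's estimate gives

$$\|A_1^t\|_2\le3p^{50}e^{-ut}. \tag{18}$$

**Step 5: The priors.** Under hypothesis $i\in\{0,1\}$, take the following independent stationary processes:

- $y_i$, with parameters $(A_i,\Sigma_i)$;
- $\bar y$, with parameters $(A_0,I)$;
- $Z_1,\dots,Z_n$, each with parameters $(F,I)$;
- $p-(n+2)m$ standard white noise series.

Let $\zeta^t\in\mathbb R^n$ collect the last coordinates of $Z_1^t,\dots,Z_n^t$. Independently draw an $m\times n$ matrix $\Phi$ with i.i.d. $N(0,\lambda/n)$ entries, and put

$$y^t=y_i^t+\Phi\zeta^t .$$

The observed vector $X^t$ consists of $(y^t+\bar y^t)/\sqrt2$, $(y^t-\bar y^t)/\sqrt2$, all the $Z_k^t$, and the white noise series.

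Since $\mathbb E\|\Phi\|_F^2=mp^{-4}$, the event $\|\Phi\|_F\le1/(4p)$ fails with probability at most $16m/p^2$. We define the priors by conditioning on this event.

Given $\Phi$, the process $X$ is the image of a block diagonal VAR under a matrix whose singular values lie within $1/(4p)$ of one. It is therefore a stationary VAR. It satisfies (3), and $\|\Sigma-I\|_2\lesssim\|P\|_2+1/p\lesssim p/N$. It satisfies (4) by (17), (18) and $u\ge1/\tau$.

Its transition matrix is $B'=S'+L'$, where

$$S'=\operatorname{diag}\left(\frac12\begin{pmatrix}A_i+A_0&A_i-A_0\\A_i-A_0&A_i+A_0\end{pmatrix},\ I_n\otimes F,\ 0\right).$$

To describe $L'$, let $\tilde\Phi=\Phi(I_n\otimes e_m')$. In the columns belonging to the $Z_k$, each of the first two block rows of $L'$ equals

$$\big(\tilde\Phi(I_n\otimes F)-A_i\tilde\Phi\big)/\sqrt2 .$$

All other entries of $L'$ vanish. Thus $\operatorname{rank}(L)\le m$, $\|L\|_2\le1/p$ and $\|S\|_0\le4m^2+2p\le3p$.

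Relabel coordinates $j_0$ and $m+j_0$ as $1$ and $2$. Together with (16), this proves assertions 1–3.

**Step 6: The two laws are close.** The conditioning on $\Phi$ changes each marginal law by $o(1)$ in total variation, so we now drop it. All the processes other than $y$ have the same joint law under both hypotheses. Given them, $(y^0,\dots,y^N)$ is centered Gaussian with covariance

$$V_i=T(f_i)+\lambda\hat\Psi\otimes I_m .$$

Here $T(f)$ is the block Toeplitz covariance matrix with symbol $f$. The matrix $\hat\Psi=n^{-1}\sum_k\zeta_k\zeta_k'$ is the sample covariance of the $n$ independent paths $\zeta_k\in\mathbb R^{N+1}$, each of which has covariance $\Psi=T(\psi)$.

We first bound the effective dimension $d=\operatorname{tr}\Xi$, where $\Xi=\lambda\Psi(I+\lambda\Psi)^{-1}$. Consider the circulant matrix of order $2N+2$ with eigenvalues $\psi(\theta_k)$, where $\theta_k=\pi k/(N+1)$ and $-N\le k\le N+1$. Its leading block of order $N+1$ differs from $\Psi$ only through autocovariances at lags exceeding $N$. By (17) and $\delta N\ge\sqrt p$, the difference has norm at most $p^Ce^{-\delta N/2}\le1/(N+1)$. Eigenvalue interlacing gives

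$$d\le1+\sum_k\min\big(1,\lambda\psi(\theta_k)\big).$$

By (11), only $O(1+g^2\delta N)$ of the frequencies have $w\le2g^2$. At the others $\psi\le\delta^{-2}\le p^2$, so they contribute at most $(2N+2)p^{-2}\le4$ in total. Since $g^2\delta N=c_0p/m\le2c_0n$, we conclude that $d\le Cc_0n$ for an absolute constant $C$.

We now use the following result of Koltchinskii and Lounici [13]. If $\hat\Xi$ is the sample covariance of $n$ independent $N(0,\Xi)$ vectors, with $\|\Xi\|_2\le1$ and $\operatorname{tr}\Xi=d$, then for $x\ge1$,

$$\|\hat\Xi-\Xi\|_2\le C\Big(\sqrt{\frac{d+x}n}+\frac{d+x}n\Big)$$

with probability at least $1-e^{-x}$. Apply this to the vectors $\sqrt\lambda(I+\lambda\Psi)^{-1/2}\zeta_k$, with $x=\sqrt n$. For small $c_0$ the right side is at most $1/2$. So with probability tending to one, $I+\lambda\hat\Psi\succeq\frac12(I+\lambda\Psi)$.

On this event, $f_1\succeq I/5$ gives $V_1\succeq(\lambda/10)\,\Psi\otimes I_m$. The map $f\mapsto T(f)$ preserves the semidefinite order, so (15) yields

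$$0\preceq V_0-V_1\preceq m^2p^{-6}\,\Psi\otimes I_m\preceq10m^2p^{-2}\,V_1 .$$

The Kullback–Leibler divergence of $N(0,V_0)$ from $N(0,V_1)$ is therefore at most

$$\tfrac14\,m(N+1)\,(10m^2p^{-2})^2\le50m^5p^{-2}\longrightarrow0 .$$

Pinsker's inequality, averaged over the conditioning, proves assertion 4. ∎

*Proof of Proposition 4.* The upper bounds in (a) and (b) follow from Propositions 1(a) and 2, with $\hat S=\hat B$ and $\hat S=\tilde B$ respectively.

For the upper bound in (c), select the entries whose estimates exceed $\beta/2$ in absolute value. Since $\alpha/p\le\beta/4$, this succeeds whenever the entrywise error for $B$ is below $\beta/4$. The estimator $\hat B$ achieves this once $N\ge C(\beta^{-2}+p\beta^{-1})\log p$. The estimator $\tilde B$ achieves it once $N\ge C(\beta^{-2}\log p+p\tau\log^2p)$.

We turn to the lower bounds. The decompositions $L=S=0$ and $S=-L=(\alpha/p)e_1e_2'$ give the same process. Hence $\mathcal R_N\ge\alpha/(2p)$.

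Next take $L=0$, $\Sigma=I$ and $S=ae_1e_j'$, where $0<a\le1$ and $2\le j\le p$. These models lie in the class, and each has divergence at most $Na^2$ from white noise. Fano's inequality [8] with $a=c\sqrt{\log p/N}$ gives $\mathcal R_N\gtrsim\sqrt{\log p/N}$. Pinsker's inequality with $a=\beta$ gives $N^*(\beta)\gtrsim\beta^{-2}$.

For the remaining terms, use Proposition 3 with $m=\lfloor6\log_2p\rfloor$, so that $\delta\asymp p/(N\log p)$.

In (a), the assumption $N\le cp\tau/\log^2p$ ensures that $\delta\ge8m/\tau$. If $\delta<1/p$, then $N\gtrsim p^2/\log p$, and $p/(N\log p)$ is absorbed by $\sqrt{\log p/N}$. Otherwise Proposition 3 applies. An estimator with error below $\delta/24$ with probability $3/4$ would force the total variation distance in assertion 4 to be at least $1/2$. Hence $\mathcal R_N\ge\delta/24$.

In (c), let $N_0=\lfloor cp\min(\beta^{-1},\tau)/\log^2p\rfloor$. For small $c$, the corresponding $\delta$ is at least $\max(12\beta,8m/\tau)$, and therefore at least $1/p$. Also $N_0\ge p$ if the constant $C$ in the hypothesis is large. A procedure that recovers the network at resolution $\beta$ must select the pair $(1,2)$ with probability at least $3/4$ under $\pi_1$, and at most $1/4$ under $\pi_0$. Assertion 4 rules this out for $N=N_0$, and so also for every smaller $N$. ∎
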